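# Scale-free vision-based control of a unicycle formation with jointly rigid switching topology

Claude

*Autonomous unpublished manuscript*

**Abstract.** A team of unicycles must form a planar shape of free position, orientation and size, commanded by uncalibrated aerial cameras that each see part of the team. Aranda, Mezouar, López-Nicolás and Sagüés gave an asymptotic convergence theorem for fixed tree topologies in which neighboring cameras share exactly two robots. We keep their measurements and one-way communication, and design a controller with internal states. The controlled subsets may switch in any measurable way, and the image scales and latencies may vary within unknown bounds. For all positive gains, the robots travel a finite distance with inputs bounded a priori. They reach the shape from every initial state if and only if the subsets controlled for an infinite total time are jointly rigid. The limit is then the global least-squares fit of the shape to the initial positions, which has nonzero size outside a null set. Convergence is exponential, uniformly in the starting time and on bounded sets of initial errors, if and only if joint rigidity holds uniformly over time windows. The model is kinematic and noise-free.

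## I. Introduction

Formation shape control asks a group of robots to reproduce a template up to translation, rotation and scaling. Cameras suit this task, because it can be specified without metric information. They also create difficulties. Robots enter and leave the field of view, images take time to process, and the unknown image scale multiplies the loop gain. We determine how much observation a controller needs when these effects occur together and the robots are nonholonomic.

**The aerial vision-based framework:** We work in the architecture of Aranda et al. [1]. Each Unmanned Aerial Vehicle (UAV) fits the template to the image of a subset of robots by a least-squares similarity, and sends them the residual vectors. Theorem 1 of [1] states asymptotic convergence to the shape for a fixed topology. The subsets must cover the team and form a tree, neighboring subsets must share exactly two robots, and no other overlap is allowed. Proposition 1 of [1] permits switching among such trees if the average dwell time is large enough. Neither result gives a rate or identifies the final formation.

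**Related literature on formation shape control:** Linear shape controllers have been built from complex Laplacians [2] and from least-squares fits on triads [3]. Fathian et al. [4], using the approach of [5], obtain global convergence for unicycles with saturated inputs. Their theorem on arbitrary switching is stated for single integrators, and needs stabilizing gains for each topology.

More recent work treats element-based energies [6], angle-based tracking by the hand points of underactuated agents [7], and fixed-size shapes on connected graphs [8]. The unicycle controller of [9] uses a common orientation. That of [10] tolerates delays and switching, for vehicles that track given references.

Conditions on interactions accumulated over time are familiar in linear consensus, with scalar weights [11], [12] or matrix weights [13]. We know of no such characterization for the shape control of unicycles without a common frame or scale.

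**Statement of contributions:** For a modified controller, and under the assumptions of Section II, we strengthen Theorem 1 of [1] as follows.

- The fixed tree is replaced by a necessary and sufficient condition on an arbitrary measurable switching signal (Theorem 1). There is no dwell time, and the team need not be covered at any instant.
- The limit is the similar copy of the template closest to the initial positions, although no unit computes it.
- A second necessary and sufficient condition gives exponential convergence, uniformly in the starting time and on bounded sets of initial errors (Theorem 2). It holds for every topology of [1] and for arbitrary switching among them.
- These results allow any prescribed velocity limits, and scales and latencies with unknown bounds.

The price is memory. Each robot stores a planar vector, each UAV stores one number per subset that it has controlled, and both use a clock.

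Several ingredients have precedents. Making a unicycle follow a nearby holonomic point is classical; see, e.g., [14]. Our gain adaptation combines ideas from low-gain integral control [15] and from exponentially weighted adaptation [16], [17]. Lemma 4 is a Lyapunov form of the known fact that products of finitely many projections have orbits of bounded length [18], [19]. All results used below are proved in the paper, apart from standard facts on differential equations.

## II. System description and operating assumptions

We identify the plane with $\mathbb C$, write $\iota$ for the imaginary unit, and use Euclidean norms.

**Task:** The robots are indexed by $S=\{1,\dots,n\}$, $n\ge3$. The template $c\in\mathbb C^n$ has distinct entries. The desired configurations form the subspace
$$F=\{\zeta_1c+\zeta_0\mathbf 1:\ \zeta_0,\zeta_1\in\mathbb C\}.$$
Let $\Pi$ be the orthogonal projection onto $F$. For initial positions $x(0)$, put
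$$x^*=\Pi x(0),\qquad \delta_0=\|x(0)-x^*\|.$$
The fit $x^*$ has zero size, i.e., $\zeta_1=0$, only when $x(0)$ lies in one complex hyperplane.

**Vehicle dynamics:** The robots obey $\dot x_i=v_ie^{\iota\theta_i}$, $\dot\theta_i=\omega_i$.

**Perception:** There are $m$ UAVs with downward-facing cameras, and they know the template. At time $t$, unit $j$ uses an image taken at a time $t_j(t)\in[\max\{0,t-\bar\tau\},t]$. This image is an orientation-preserving similar copy of the ground, with scale $r_j(t)\in[r_{\min},r_{\max}]$, where $r_{\min}>0$. It gives the identities, image positions and image headings of the robots in a subset $S_j^c(t)\subseteq S$, which may be empty.

The signals $t_j,r_j,S_j^c$ are arbitrary measurable functions subject to these bounds. The controller does not know $r_j$, $r_{\min}$, $r_{\max}$ or $\bar\tau$.

**Communications:** Unit $j$ sends each robot in $S_j^c$ a vector and the age $t-t_j$ of the image. The robots neither sense nor transmit.

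**Topology:** For $A\subseteq S$, let $K_A$ be the subspace of configurations that agree on $A$ with an element of $F$. For a family $\mathcal A$ of subsets, let $K(\mathcal A)=\bigcap_{A\in\mathcal A}K_A$, with $K(\emptyset)=\mathbb C^n$. We call $\mathcal A$ *rigid* if $K(\mathcal A)=F$. This rank condition says that the sub-shapes determine the whole shape. It is a complex analogue of the affine rigidity of [20].

A subset is *active* at time $t$ if it equals some $S_j^c(t)$. We consider two conditions.

- **Persistent rigidity:** the family $\mathcal A_\infty$ of subsets with infinite total active time is rigid.
- **Uniform rigidity:** there are $T,T_0>0$ such that, in every interval of length $T$, the subsets with active time at least $T_0$ form a rigid family.

For comparison, [1] joins two UAVs in a graph $\mathcal G_c$ when they control at least two common robots. The first two of its five conditions are that $\mathcal G_c$ is connected (TC1) and that the subsets cover $S$ (TC2).

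**Lemma 1.** TC1 and TC2 imply that $\{S_1^c,\dots,S_m^c\}$ is rigid.

*Proof.* A configuration in every $K_{S_j^c}$ agrees on each $S_j^c$ with some element of $F$. Two entries determine an element of $F$, so neighbors in $\mathcal G_c$ have the same element. By TC1 all units have the same one, and by TC2 it equals the configuration. ∎

## III. Similarity-based motion goals computation

Let $P_A$ be the orthogonal projection onto $K_A^\perp$, and write $P_j=P_{S_j^c(t)}$. The vector $P_Ax$ vanishes outside $A$. On $A$, it is the residual of the least-squares similarity fit of the template to $x$. Since $F\subseteq K_A$, we have $P_A\Pi=\Pi P_A=0$.

As in [1], unit $j$ computes the vector $\rho_i^j$ from the image of robot $i$ to its fitted position. We set $\rho_i^j=0$ for $i\notin S_j^c$. If $y_i^j$ is the unit heading vector in the image, then
$$\rho_i^j\,\overline{y_i^j}=-r_j\,(P_jx(t_j))_i\,e^{-\iota\theta_i(t_j)},\qquad \|\rho^j\|=r_j\|P_jx(t_j)\|. \tag{1}$$
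Indeed, $P_j$ is complex linear and annihilates translations, and the camera rotation cancels in the product.

Choose gains $k,\gamma,\sigma>0$ and $\ell_0\ge1$. Unit $j$ keeps a counter $\ell_{j,A}$ for each subset $A$, with initial value $\ell_0$. Write $\ell_j$ for the counter of its current subset. Only that counter changes:
$$\dot\ell_{j,A}=\begin{cases}\sigma h_j&\text{if }A=S_j^c(t),\\0&\text{otherwise,}\end{cases}\qquad h_j=\min\{1,\ \|\rho^j\|e^{t/\ell_j^2}\}. \tag{2}$$
The vector sent to robot $i$ is
$$b_i^j=\frac{k\,\rho_i^j\,\overline{y_i^j}}{\ell_j+\|\rho^j\|}. \tag{3}$$
Thus a unit lowers its gain when its residual does not decay quickly enough. The decay rate that it asks for, $1/\ell_j^2$, falls faster than the gain.

## IV. Coordinated ground robot control scheme

**Combination of multi-camera commands:** Let $J_i=\{j:i\in S_j^c\}$. Robot $i$ corrects each command for its own rotation since the image was taken, and adds the results:
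$$b_i=\sum_{j\in J_i}b_i^j\exp\Big(-\iota\int_{t_j}^t\omega_i\Big).$$
By (1), $e^{\iota\theta_i(t)}b_i$ is the $i$th entry of $u=\sum_ju^j$, where
$$u^j=-a_jP_jx(t_j),\qquad a_j=\frac{kr_j}{\ell_j+\|\rho^j\|}. \tag{4}$$
We do not equalize the camera scales as [1] does. Each unknown scale therefore multiplies a whole orthogonal projection, and $\Pi u=0$. Note that
$$a_j\le kr_{\max}/\ell_j,\qquad \|u^j\|\le k\min\{1,\|\rho^j\|\}\le kh_j. \tag{5}$$

**Control law:** Robot $i$ stores, in its own frame, the displacement $d_i\in\mathbb C$ that has been commanded but not yet executed. With $d_i(0)=0$ and $\eta(t)=(k/\gamma)e^{-\gamma t}$, it applies
$$v_i=\gamma\operatorname{Re}d_i,\qquad \omega_i=\frac{2\gamma\operatorname{Im}d_i}{\sqrt{|d_i|^2+\eta^2}},\qquad \dot d_i=b_i-v_i-\iota\omega_id_i. \tag{6}$$

The right-hand side of the closed loop is measurable in time and locally Lipschitz in the state history, uniformly on bounded time intervals. Hence there is a unique absolutely continuous solution. It is global, because $|b_i|\le mk$, $|d_i(t)|\le mkt$, $|\omega_i|\le2\gamma$ and $0\le\dot\ell_{j,A}\le\sigma$.

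**Remark 1 (why the law is changed).** When its goal is ahead at bearing $\varphi$, a robot in [1] moves at speed $k_v|\rho_i|$ and turns at rate $k_\omega\varphi$. Take one camera of constant scale $r$, and let $c_1,c_2,c_3$ be the cube roots of unity. States of the form $x_i=c_i+z\bar c_i$, $e^{\iota\theta_i}=e^{\iota\theta}\bar c_i$ keep this form, with
$$\dot z=-k_vre^{-\iota\varphi}z,\qquad \dot\varphi=k_vr\sin\varphi-k_\omega\varphi.$$
Suppose $k_vr>\pi k_\omega/2$, $z(0)\neq0$ and $0<\varphi(0)<\pi/2$. Then $\varphi$ reaches $\pi/2$ in finite time with $z\ne0$. Both inputs reverse sign there, so a Filippov solution can remain at that state forever. Our theorems concern (2)–(6), not the original law.

## V. Stability analysis

A *constant* may depend on $c$, $m$, $k$, $\gamma$, $\sigma$, $\ell_0$, $r_{\min}$, $r_{\max}$ and $\bar\tau$. It does not depend on the signals or the initial state. Differential relations hold almost everywhere.

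For analysis only, define
$$w_i=x_i+e^{\iota\theta_i}d_i,\qquad U=\sum_j\|u^j\|,\qquad \kappa=3e^{\gamma\bar\tau},$$
and let $E$ solve
$$\dot E=-\gamma E+\kappa U,\qquad E(0)=\kappa k\sqrt n/\gamma.$$
From (6),
$$\dot w=u,\qquad\text{and hence}\qquad \Pi w(t)=x^*. \tag{7}$$
The cameras do not see $w$. Our first preliminary result bounds its distance from what they do see.

**Lemma 2.** We have $|v_i|\le3mk$ and $\|\dot x\|\le\gamma E$. Moreover,
$$\|w(t)-x(s)\|\le E(t)\quad\text{for }\max\{0,t-\bar\tau\}\le s\le t. \tag{8}$$

*Proof.* Put $Q_i=\sqrt{|d_i|^2+\eta^2}$ and $N_i=2Q_i-\operatorname{Re}d_i$, so that $N_i\ge|d_i|$. From (6),
$$Q_i\dot Q_i=\operatorname{Re}(\bar d_ib_i)-\gamma(\operatorname{Re}d_i)^2-\gamma\eta^2,$$
$$\operatorname{Re}\dot d_i=\operatorname{Re}b_i-\gamma\operatorname{Re}d_i+2\gamma(\operatorname{Im}d_i)^2/Q_i.$$
Combining these gives
$$\dot N_i=-\gamma N_i+2\operatorname{Re}(\bar d_ib_i)/Q_i-\operatorname{Re}b_i\le-\gamma N_i+3|b_i|. \tag{9}$$
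As $N_i(0)=2k/\gamma$ and $|b_i|\le mk$, we get $N_i\le3mk/\gamma$. This bounds $v_i$.

For $N=(N_i)$, (9) gives $\frac d{dt}\|N\|\le-\gamma\|N\|+3U$. By comparison, $\|d\|\le\|N\|\le e^{-\gamma\bar\tau}E$, and so $\|\dot x\|\le\gamma e^{-\gamma\bar\tau}E$. Also, $E(s')\le e^{\gamma(t-s')}E(t)$ for $s'\le t$. Therefore
$$\|w(t)-x(s)\|\le\|d(t)\|+\int_s^t\|\dot x\|\le e^{-\gamma\bar\tau}e^{\gamma(t-s)}E(t)\le E(t).\qquad∎$$

**Lemma 3.** Fix $y\in\mathbb C^n$. Let $\chi(t)=1$ if $P_jy\ne0$ for some $j$, and $\chi(t)=0$ otherwise. With $\Lambda=2mkr_{\max}$,
$$\|x(t)-y\|\le\Big(\|x(0)-y\|+2mk\int_0^t\chi\Big)e^{\Lambda t}.$$

*Proof.* By (6), $\frac12\frac d{dt}\|d\|^2\le\|d\|U$, so $\|d(t)\|\le\int_0^tU$. Put $g(t)=\|x(0)-y\|+2\int_0^tU$. By (7), $\|x(s)-y\|\le g(t)$ for all $s\le t$. Then (4) and (5) give $\dot g\le\Lambda g+2mk\chi$, and Gronwall's inequality applies. ∎

We next construct a Lyapunov function common to all subsets. It decreases in proportion to the norm of each residual, rather than its square. This will let us dispense with any regularity of the switching.

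**Lemma 4.** There are $\Gamma\ge1$ and a Lipschitz function $\Phi$ on $\mathbb C^n$, depending only on $c$, such that
$$\operatorname{dist}(\xi,F)\le\Phi(\xi)\le\Gamma\operatorname{dist}(\xi,F)$$
and the following holds. Suppose that a curve $\xi(t)$ and $\Phi(\xi(t))$ are differentiable at some instant, and that there $\dot\xi=-\sum_j\alpha_jP_{A_j}\xi+f$ with $\alpha_j\ge0$. Then, at that instant,
$$\frac d{dt}\Phi(\xi)\le-\sum_j\alpha_j\|P_{A_j}\xi\|+\Gamma\|f\|.$$

*Proof.* Let $\mathcal M$ be the finite set of all subspaces $K(\mathcal A)$, and let $\nu=n-2$. Every member contains $F$, and $F$ is the only member of complex codimension $\nu$. Choose $B\ge2$ such that, for all $M\in\mathcal M$, $A\subseteq S$ and $\xi$,
$$\operatorname{dist}(\xi,M\cap K_A)\le\tfrac B2\max\{\operatorname{dist}(\xi,M),\|P_A\xi\|\}. \tag{10}$$
This is possible because the two sides are seminorms with the same kernel. Put $W=B^{2\nu}$, $\Gamma=W^\nu$, and
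$$\psi_q(\xi)=\min_{M\in\mathcal M,\ \operatorname{codim}M\ge q}B^{-\operatorname{codim}M}\operatorname{dist}(\xi,M),\qquad \Phi=\sum_{q=1}^\nu W^q\psi_q.$$
Each $\psi_q$ is $\frac12$-Lipschitz and vanishes on $F$, and $\psi_\nu=B^{-\nu}\operatorname{dist}(\cdot,F)$. The bounds on $\Phi$ follow.

Fix $\xi$. Choose a minimizer $M_q$ for each $q\ge1$, and put $M_0=\mathbb C^n$. The seminorm
$$\Psi=\sum_{q=1}^\nu W^qB^{-\operatorname{codim}M_q}\operatorname{dist}(\cdot,M_q)$$
is $\Gamma$-Lipschitz, dominates $\Phi$, and equals $\Phi$ at $\xi$. Hence $\frac d{dt}\Phi(\xi)$ is at most the one-sided directional derivative $\Psi'(\xi;\dot\xi)$, which is sublinear in the direction. It remains to prove that, for every $A$,
$$\Psi'(\xi;-P_A\xi)\le-\varepsilon,\qquad\text{where }\varepsilon=\|P_A\xi\|.$$

We may assume $\varepsilon>0$. Let $s$ be the largest index with $M_s\not\subseteq K_A$. Then $0\le s<\nu$, and $M'=M_s\cap K_A$ has larger codimension than $M_s$. We have
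$$\operatorname{dist}(\xi,M_s)\le\operatorname{dist}(\xi,M')/B,$$
by minimality if $s\ge1$ and trivially if $s=0$. Inserting this in (10) gives $\operatorname{dist}(\xi,M')\le B\varepsilon/2$. Since $\operatorname{codim}M'\ge s+1$, it follows that $\psi_{s+1}(\xi)\le\varepsilon/2$. Therefore
$$\operatorname{dist}(\xi,M_{s+1})\le B^\nu\varepsilon/2.$$

For $q>s$ we have $M_q\subseteq K_A$. Thus $\operatorname{dist}(\xi,M_q)\ge\varepsilon$, and the derivative of this distance in the direction $-P_A\xi$ is $-\varepsilon^2/\operatorname{dist}(\xi,M_q)$. All these terms of $\Psi'$ are negative, and the one with $q=s+1$ is at most
$$-2W^{s+1}B^{-2\nu}\varepsilon=-2W^s\varepsilon.$$
The terms with $1\le q\le s$ total at most $\frac12\sum_{q=1}^sW^q\varepsilon\le W^s\varepsilon$. The whole sum is at most $-\varepsilon$. ∎

We can now prove the main result.

**Theorem 1.** Under the assumptions of Section II, apply (2)–(6) with any $k,\gamma,\sigma>0$ and $\ell_0\ge1$.

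(a) For all signals, initial positions and initial headings, $|v_i|\le3mk$, $|\omega_i|\le2\gamma$, and
$$\int_0^\infty\|\dot x\|\le C_0(1+\delta_0)$$
for a constant $C_0$. The positions converge to a point $x^\infty\in K(\mathcal A_\infty)$ with $\Pi x^\infty=x^*$.

(b) For given signals, $x^\infty\in F$ for all initial positions and headings if and only if persistent rigidity holds. In that case $x^\infty=x^*$.

*Proof.* Apply Lemma 4 to $\dot w=\sum_ju^j$. Each term can be handled in two ways.

- Write $u^j=-a_jP_jw+a_jP_j(w-x(t_j))$ and put the last summand in $f$. By (8), the contribution is at most $-a_j\|P_jw\|+\Gamma a_jE\le-\|u^j\|+2\Gamma a_jE$.
- Put all of $u^j$ in $f$. The contribution is at most $\Gamma\|u^j\|\le-\|u^j\|+2\Gamma\|u^j\|$.

Taking the better choice at each instant gives
$$\frac d{dt}\Phi(w)\le-U+2\Gamma\sum_j\min\{a_jE,\|u^j\|\}.$$
Define
$$V=\Phi(w)+\frac E{2\kappa},\qquad D=\frac U2+\frac{\gamma E}{4\kappa},\qquad \ell_*=\frac{8\kappa\Gamma mkr_{\max}}\gamma.$$
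By (5), the terms $2\Gamma a_jE$ with $\ell_j\ge\ell_*$ total at most $\gamma E/(4\kappa)$. Hence
$$\dot V\le-D+2\Gamma\sum_{j:\,\ell_j<\ell_*}\min\{kr_{\max}E,\|u^j\|\}. \tag{11}$$

Let $h=\sum_{j:\ell_j<\ell_*}h_j$. There are at most $m2^n$ counters, and each grows by less than $\ell_*$ while it is below $\ell_*$. Thus
$$\int_0^\infty h\le H:=m2^n\ell_*/\sigma. \tag{12}$$
By (5) and (11), $\dot V\le-D+2\Gamma kh$. Integrating,
$$V(t)+\int_0^tD\le\Gamma\delta_0+\frac{k\sqrt n}{2\gamma}+2\Gamma kH. \tag{13}$$

The length bound follows from $\|\dot x\|\le\gamma E\le4\kappa D$, and so $x$ converges. As $U$ is integrable, $E\to0$. Hence $w\to x^\infty$, and (7) gives $\Pi x^\infty=x^*$. The input bounds come from Lemma 2 and (6).

Suppose that $A\in\mathcal A_\infty$ and $P_Ax^\infty\ne0$. For some unit $j$, the time $s(t)$ spent on $A$ up to $t$ tends to infinity. By (1), there is $\rho_0>0$ such that $\|\rho^j\|\ge\rho_0$ at all sufficiently late times with $S_j^c=A$. Since $\ell_{j,A}\le\ell_0+\sigma s(t)$, at those times
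$$U\ge\frac{k\rho_0}{\ell_0+\sigma s(t)+\rho_0}.$$
Integration with respect to $s$ gives $\int_0^\infty U=\infty$, contradicting (13). This proves (a).

If $\mathcal A_\infty$ is rigid, (a) gives $x^\infty\in F$ and hence $x^\infty=x^*$. Otherwise, choose a unit vector $y\in K(\mathcal A_\infty)$ orthogonal to $F$. The times at which a subset outside $\mathcal A_\infty$ is active have finite measure $T_1$. At all other times, $u$ is orthogonal to $y$. By (5) and (7),
$$|\langle y,x^\infty-x(0)\rangle|\le mkT_1.$$
Taking $x(0)=(1+mkT_1)y$ gives $\langle y,x^\infty\rangle\ne0$, so $x^\infty\notin F$. ∎

**Remark 2 (the role of memory).** For $n=3$, no continuous, memoryless, time-invariant feedback makes every solution converge to $\Pi x(0)$, even with full state information. Under such a feedback, $\Pi x(t)$ would be constant, because every tail of a solution is a solution. Hence $(v_ie^{\iota\theta_i})_i\in F^\perp$ at every state. This complex line is spanned by the conjugate of $(c_2-c_3,c_3-c_1,c_1-c_2)$, which has no zero entry. So $v\ne0$ is possible for only one value of $\theta_1-\theta_2$ modulo $\pi$. Continuity then forces $v\equiv0$, a contradiction.

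### A. Exponential convergence with changes in topology

Theorem 1 allows the counters to grow forever, which would make the gains vanish. Uniform rigidity rules this out.

**Theorem 2.** Consider the setting of Theorem 1.

(a) Suppose that uniform rigidity holds with parameters $T,T_0$. Then the counters are bounded. For every $R>0$, there are $C,\lambda>0$ and $\alpha\in(0,1)$ such that
$$\|x(t)-x^*\|\le C\,\delta_0^{\,\alpha}\,e^{-\lambda t}\qquad\text{for }t\ge0,\ \delta_0\le R. \tag{14}$$
These numbers depend on the signals only through $T$, $T_0$ and the bounds of Section II.

(b) Suppose that uniform rigidity fails. For every $T>0$, there are a shift $t_0\ge0$ and initial positions with $\delta_0=1$ such that, under the topology $S_j^c(t_0+\cdot)$, we have $\operatorname{dist}(x(t),F)\ge\frac12$ on $[0,T]$.

Thus (14) holds for every $R$, uniformly over time shifts of the topology, if and only if uniform rigidity holds.

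*Proof.* In (a), constants may also depend on $R,T,T_0$. By (7), (8) and Lemma 4,
$$\|x(t)-x^*\|\le2\kappa V(t),\qquad \|\rho^j(t)\|\le2\kappa r_{\max}V(t). \tag{15}$$
Let $L(t)\ge1$ be the largest of all the counters, and put $G(t)=\int_0^tds/L(s)$.

*Step 1: a decreasing function.* Put $\beta=\ell_*^{-2}$, $Z=V+e^{-\beta t}$ and $\tilde D=D+\beta e^{-\beta t}$. Consider a unit with $\ell_j<\ell_*$. If $h_j=1$, its minimum in (11) is at most $2\kappa kr_{\max}Vh_j$. If $h_j<1$, it is at most
$$k\|\rho^j\|=kh_je^{-t/\ell_j^2}\le kh_je^{-\beta t}.$$
Hence $\dot Z\le-\tilde D+C_1hZ$ for a constant $C_1$. By (12), the function $Y=Z\exp(-C_1\int_0^th)$ satisfies
$$e^{-C_1H}Z\le Y\le Z,\qquad \dot Y\le-e^{-C_1H}\tilde D. \tag{16}$$

*Step 2: decrease over a window.* Let $I=[t,t']$ with $t'=t+T$, and put $\Delta=\int_I\tilde D$. Then $\int_IU\le2\Delta$ and $\int_IE\le4\kappa\Delta/\gamma$. By (4), (13) and (15), $1/a_j\le C_2L(t')$ on $I$.

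If $A=S_j^c(s)$ for some $s\in I$, then
$$\begin{aligned}\|P_Aw(t')\|&\le\|P_Ax(t_j(s))\|+E(s)+\|w(t')-w(s)\|\\&\le C_2L(t')U(s)+E(s)+2\Delta.\end{aligned}$$
If $A$ has active time at least $T_0$ in $I$, averaging over those times bounds $\|P_Aw(t')\|$ by a constant times $L(t')\Delta$.

These subsets form a rigid family. For each of the finitely many rigid families $\mathcal A$, the seminorm $\max_{A\in\mathcal A}\|P_A\cdot\|$ is equivalent to $\operatorname{dist}(\cdot,F)$. Hence $\Phi(w(t'))$ is also at most a constant times $L(t')\Delta$. The other terms of $Z(t')$ are controlled by
$$E(t')\le\frac1T\int_IE+\kappa\int_IU,\qquad e^{-\beta t'}\le\frac\Delta{\beta T}.$$
With (16), we obtain a constant $C_3\ge1$ such that
$$Y(t')\le C_3L(t')\,\big(Y(t)-Y(t')\big).$$

For $s\in I$, we have $L(t')\le L(s)+\sigma T\le(1+\sigma T)L(s)$. Putting $\lambda_1=1/(2C_3T(1+\sigma T))$, we get
$$\log\frac{Y(t)}{Y(t')}\ge\frac1{2C_3L(t')}\ge\lambda_1\big(G(t')-G(t)\big).$$
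Sum over consecutive windows. On the last, incomplete window, $Y$ does not increase and $G$ grows by at most $T$. Therefore
$$Z(t)\le C_4e^{-\lambda_1G(t)}. \tag{17}$$

*Step 3: the counters are bounded.* Almost everywhere, $\dot L$ is the derivative of a counter that attains the maximum. Since $L$ is nondecreasing, $t/L(t)\le G(t)$. Whenever $L\ge2/\lambda_1$, equations (2), (15) and (17) therefore give
$$\dot L\le C_5e^{-\lambda_1G+t/L^2}\le C_5e^{-\lambda_1G/2}.$$
As $\dot G=1/L$, it follows that
$$\frac d{dt}\log\max\{L,2/\lambda_1\}\le C_5\,\dot G\,e^{-\lambda_1G/2}.$$
The integral of the right-hand side is at most $2C_5/\lambda_1$. Hence $L\le\bar L$ for a constant $\bar L$, and $G(t)\ge t/\bar L$. By (15) and (17),
$$\|x(t)-x^*\|\le C_6e^{-\lambda_2t},\qquad \lambda_2=\lambda_1/\bar L.$$

*Step 4: dependence on the initial error.* Lemma 3 with $y=x^*$ gives $\|x(t)-x^*\|\le\delta_0e^{\Lambda t}$. Raise this bound to the power $\alpha=\lambda_2/(2(\Lambda+\lambda_2))$, raise the preceding one to the power $1-\alpha$, and multiply. This gives (14) with $\lambda=\lambda_2/2$.

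For (b), choose $T_0>0$ with $2mk2^nT_0e^{\Lambda T}\le\frac12$. In some interval $[t_0,t_0+T]$, the family $\mathcal A$ of subsets with active time at least $T_0$ is not rigid. Start from a unit vector $y\in K(\mathcal A)$ orthogonal to $F$. In Lemma 3 we have $\int_0^T\chi\le2^nT_0$, so $\|x(t)-y\|\le\frac12$ on $[0,T]$. ∎

**Corollary 1.** If TC1 and TC2 hold at almost every instant, then (14) holds, with constants independent of the switching. This covers every fixed topology in [1, Theorem 1], and arbitrary measurable switching among them.

*Proof.* There are at most $2^{nm}$ topologies. In each unit interval, one satisfying TC1 and TC2 is used for a time at least $2^{-nm}$. By Lemma 1, uniform rigidity holds with $T=1$ and $T_0=2^{-nm}$. ∎

The constants above are very conservative. With a known upper bound on the scales and no latency, the counters can be dropped and the rate becomes explicit.

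**Proposition 1.** Let $\bar\tau=0$ and $\sigma=0$, and suppose that $12kr_{\max}|J_i(t)|\le\gamma\ell_0$ for all $i,t$. Let $\mu(t)$ be the smallest eigenvalue of $\sum_jP_j$ on $F^\perp$, and put $\delta_1=\sqrt{4\delta_0^2+16nk^2/(3\gamma^2)}$. Then
$$\|x(t)-x^*\|\le\delta_1\exp\Big(-\frac{kr_{\min}}{4(\ell_0+r_{\max}\delta_1)}\int_0^t\mu\Big).$$

*Proof.* Let $\tilde P=\sum_ja_jP_j$, so that $u=-\tilde Px$. Each $P_j$ is dominated by the coordinate projection onto $S_j^c$, so $0\preceq\tilde P\preceq(\gamma/12)I$. Thus $\|u\|^2\le(\gamma/12)\langle x,\tilde Px\rangle$.

Put $V_2=\frac12\|w-x^*\|^2+\frac16\|N\|^2$. By (7) and (9),
$$\dot V_2\le-\langle x,\tilde Px\rangle+2\|N\|\|u\|-\tfrac\gamma3\|N\|^2\le-\tfrac12\langle x,\tilde Px\rangle-\tfrac\gamma6\|N\|^2.$$
Let $\tilde\mu\le\gamma/12$ be the smallest eigenvalue of $\tilde P$ on $F^\perp$. Since $\operatorname{dist}(x,F)^2\ge\frac12\|w-x^*\|^2-\|N\|^2$, we get $\dot V_2\le-\tilde\mu V_2/2$.

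Finally, $\|x-x^*\|^2\le8V_2\le8V_2(0)=\delta_1^2$. Hence $\|\rho^j\|\le r_{\max}\delta_1$, and (4) gives $\tilde\mu\ge kr_{\min}\mu/(\ell_0+r_{\max}\delta_1)$. Integration proves the claim. ∎

## VI. Motion and coordination of the aerial units

The UAVs no longer have to maintain a tree or agree on which robots they share. Two examples show what is now allowed.

**One UAV seeing three robots at a time.** The triples $\{i,i+1,i+2\}$, $1\le i\le n-2$, form a rigid family by the argument of Lemma 1. A single UAV that visits them periodically, each for a positive time, drives the whole team exponentially to $x^*$. Suppose instead that its $q$th visit to each triple lasts only $1/q$, with arbitrarily long gaps between visits. The team still converges to $x^*$, by Theorem 1.

**No two UAVs sharing two robots.** Let four UAVs control $\{1,2,3\}$, $\{1,4,5\}$, $\{2,4,6\}$ and $\{3,5,6\}$. The graph $\mathcal G_c$ has no edges. Given a configuration with all four sub-shapes, subtract an element of $F$ so that $x_1=x_2=x_3=0$. On the other three subsets, it then equals $s_1(c_i-c_1)$, $s_2(c_i-c_2)$ and $s_3(c_i-c_3)$, respectively. Agreement at robots 4, 5 and 6 forces $s_1=s_2=s_3=0$ whenever
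$$(c_4-c_1)(c_6-c_2)(c_5-c_3)\ne(c_4-c_2)(c_6-c_3)(c_5-c_1).$$
This holds for almost every template, and Theorem 2 then applies.

## VII. Practical discussion and conclusion

The controller has the following practical features.

- Prescribed limits $v_{\max}$ and $\omega_{\max}$ are met by choosing $k\le v_{\max}/(3m)$ and $\gamma\le\omega_{\max}/2$.
- No ratios between camera scales have to be computed.
- Loss of coverage cannot make the team escape, because the bound on the distance traveled holds for every switching signal.
- Under persistent rigidity, the final formation does not depend on the initial headings, the UAV paths, the zoom or the latency.

*Limitations and possible improvements:* The necessity statements concern our controller, and do not exclude schemes that use other information. We prove convergence of positions, not of headings. We assume exact kinematics and measurements, and delivery of each command to the whole controlled subset. Persistent image noise would keep the counters growing, so an implementation would need a dead zone or the fixed gains of Proposition 1. Collisions during the transient are not addressed, and we report no simulations or experiments.
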